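# Shuffled Sparse Recovery over Finite Alphabets: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a $k$-sparse real vector from $y=\Pi^\natural X\beta^\natural$, where $\Pi^\natural$ is an unknown permutation and $X\in\mathbb R^{n\times p}$ has i.i.d. entries. For Gaussian entries, Zhang and Li showed that $n\gtrsim k\log p$ samples suffice. We ask how many are needed when the entries come from a finite alphabet.

Let $r$ be the dimension over $\mathbb Q$ spanned by the differences of the letters. Let $\Sigma$ be the covariance of a letter in lattice coordinates, and put $M=\sqrt{\det(2\pi k\Sigma)}$. When $(\log p)^{1/r+\delta}\le k\le p^{1-\delta}$ and $M=o(k\log p)$, the threshold is
$$n=M\exp\Big\{(1+o(1))\Big(2\tau\,\Gamma(2+r/2)\,\frac{k\log(p/k)}{M}\Big)^{2/(r+2)}\Big\},$$
with $\tau=1$ for one signal and $\tau=2$ for all signals at once. The order $k\log p$ is attainable exactly when $r\ge3$ and $k\gtrsim(\log p)^{2/(r-2)}$, so a sparser signal can need far more samples. For random signs and fixed $k$, the two support recovery thresholds are $p^2$ and $p^4$.

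## 1 Introduction

Our subject is the sensing model
$$y=\Pi^\natural X\beta^\natural+w. \tag{1}$$
The matrix $X$ is known, the permutation $\Pi^\natural$ and the sparse signal $\beta^\natural$ are unknown, and $w$ is noise. Zhang and Li (2023) proved that for Gaussian $X$ and small enough noise, exhaustive search succeeds with $n\gtrsim k\log p$ samples. This is the order familiar from compressed sensing with labels.

With labels, that order suffices for every centered sub-Gaussian design (Mendelson et al., 2008). Zhang and Li expect their lower bound to extend to such designs, and their simulations with uniform entries resemble the Gaussian ones. It is therefore natural to ask whether the upper bound extends as well. Finite alphabets are the main test, since they include random signs, pooling matrices and quantized matrices. We show that the upper bound can fail badly, and we find what replaces it.

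**Related work.** Unnikrishnan et al. (2018) showed that $2p$ shuffled measurements from a continuous law determine every vector. Peng and Tsakiris (2021) showed that $2k$ suffice for sparse vectors and a generic matrix. Hsu et al. (2017), Pananjady et al. (2018) and Lufkin et al. (2024) treat algorithms and noise thresholds for Gaussian designs. Gong et al. (2026) study detection and estimation at noise levels where the permutation cannot be recovered, and their detection results cover binary sparse signals. These guarantees assume a continuous or generic design. We know of no published sample threshold for fully shuffled sparse recovery over a finite alphabet. With labels, the binary case is quantitative group testing (Aldridge et al., 2019).

Several ideas in our proofs come from elsewhere. That a symbol count carries $\frac12\log n$ nats underlies the permutation channel (Makur, 2020). Our anticoncentration estimates follow Erdős (1945), Kanter (1976), Halász (1977) and Nguyen and Vu (2011), with a sumset argument as in Matolcsi and Ruzsa (2010). We remove outliers as Dunagan and Vempala (2004) do, and average over an exponential family as in Clarke and Barron (1990). Our second moment calculation draws on Bai and Hsing (2005) and Dembo et al. (2001).

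**Contributions.**

- We prove two lower bounds, one for a single signal and one for all signals at once. Both use only binary signals.
- We match both bounds, including the constant in the exponent, for every finite alphabet and arbitrary real amplitudes. The main step, Lemma 5, shows that equal amplitudes are asymptotically the least informative. It compares the whole moderate deviation profiles of weighted sums, whereas the classical Littlewood–Offord bound controls only the largest atom.
- For random signs we also treat very sparse signals, where the thresholds are explicit powers of $p$.

**Notations.** Limits are taken as $p\to\infty$, and logarithms are natural. Constants $c,C>0$ depend only on the law of the entries, and $\varepsilon,\delta\in(0,1)$ are fixed. We write $\beta_{-j}$ for $\beta$ without its $j$th coordinate. The *histogram* of a vector is the multiset of its entries.

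## 2 Problem Statement

The entries of $X$ are i.i.d. with a fixed law $\nu$, whose support $\mathcal A\subset\mathbb R$ has $q\ge2$ letters. Fix distinct letters $a_0,a_1$ and put $\nu_0=\min_{a\in\mathcal A}\nu(a)$.

The differences of letters generate a free abelian group. Let $e_1,\dots,e_r$ be a basis of it, and write
$$a=a_0+\sum_{l=1}^r\xi_l(a)e_l,\qquad \xi(a)\in\mathbb Z^r.$$
We call $r$ the *rank* of the alphabet. The covariance $\Sigma$ of $\xi$ under $\nu$ is positive definite, and its determinant does not depend on the basis. Define
$$M=\sqrt{\det(2\pi k\Sigma)},\qquad H(t)=\frac{M\,t^{1+r/2}}{2\,\Gamma(2+r/2)},\qquad L=k\log(p/k).$$

A vector is *$k$-sparse* if it has exactly $k$ nonzero entries, and a *candidate* if it has at most $k$. The signal $\beta^\natural$ is $k$-sparse. Two distinct vectors $\beta,\beta'$ *collide* if $X\beta$ and $X\beta'$ have the same histogram. We consider two tasks.

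| Task | Requirement | Lower bound | Upper bound |
|---|---|---|---|
| Individual ($\tau=1$) | Recover a signal fixed before $X$ is drawn | Theorem 1 | Theorem 3(a) |
| Uniform ($\tau=2$) | Recover every signal with the same $X$ | Theorem 2 | Theorem 3(b) |

Without noise, $\beta^\natural$ determines $\Pi^\natural$ up to ties in $y$, which no estimator can resolve. We therefore concentrate on the signal.

## 3 Statistical Lower Bounds

In this section we assume
$$k=o(p),\qquad t\to\infty,\qquad t=o(k),\qquad n\le Me^t. \tag{2}$$

### 3.1 Lower bound for individual recovery

**Theorem 1.** *Assume (2) and $H(t)\le(1-\varepsilon)L$. Draw $\Pi^\natural$ and a $k$-sparse $\beta^\natural\in\{0,1\}^p$ uniformly and independently. For any independent noise $w$, including $w=0$, every estimator finds $\operatorname{supp}(\beta^\natural)$ with probability $o(1)$.*

Here is the intuition. Shuffling leaves only the histogram of $X\beta^\natural$. By the local limit theorem, a value with standardized lattice coordinate $z\in\mathbb R^r$ occurs about $(n/M)e^{-|z|^2/2}$ times. A count with large mean $\lambda$ carries about $\frac12\log\lambda$ nats. At $n=Me^t$ the total is
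$$\frac{M}{2(2\pi)^{r/2}}\int_{\mathbb R^r}\big(t-|z|^2/2\big)_+\,dz=H(t). \tag{3}$$
This must cover the roughly $L$ nats in the support.

### 3.2 Lower bound for uniform recovery

**Theorem 2.** *Assume (2) and $H(t)\le(2-\varepsilon)L$. With probability $1-o(1)$, two binary $k$-sparse vectors with disjoint supports collide.*

The factor 2 comes from the birthday paradox. The proof has to control the dependence between the histograms of overlapping supports. Both theorems are proved in Appendix A.

## 4 The Maximum Likelihood Estimator

From now on $w=0$. We use the exhaustive search of Zhang and Li,
$$(\widehat\Pi,\widehat\beta)\in\operatorname*{argmin}_{\Pi,\ \|\beta\|_0\le k}\|y-\Pi X\beta\|_2 .$$
It returns $\beta^\natural$, whatever $\Pi^\natural$ is, as soon as no candidate collides with $\beta^\natural$.

### 4.1 Matching upper bounds

**Theorem 3.** *Suppose that $(\log p)^{1/r+\delta}\le k\le p^{1-\delta}$, $t\to\infty$ and $n\ge Me^t$.*

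*(a) If $H(t)\ge(1+\varepsilon)L$, then for any fixed support of size $k$, with probability $1-o(1)$, no real vector with that support collides with a candidate.*

*(b) If $H(t)\ge(2+\varepsilon)L$, then with probability $1-o(1)$, no $k$-sparse real vector collides with a candidate.*

*Proof outline.* We first discard the vectors whose measurements have very small atoms. Among the others, a fixed pair collides with probability at most $e^{-(1-o(1))H(t)}$ if its supports differ. If they agree, the exponent is halved. It remains to sum over the amplitudes. Vectors with few distinct values fall into few classes, and vectors with many distinct values collide much more rarely. See Appendix B. ∎

**Corollary 1.** *Suppose that $(\log p)^{1/r+\delta}\le k\le p^{1-\delta}$ and $M=o(k\log p)$. For $\tau\in\{1,2\}$ put*
$$t_\tau=\big(2\tau\,\Gamma(2+r/2)\,L/M\big)^{2/(r+2)}.$$
*With probability $1-o(1)$, task $\tau$ succeeds if $n\ge Me^{(1+\varepsilon)t_\tau}$. It fails, in the sense of Theorem $\tau$, if $n\le Me^{(1-\varepsilon)t_\tau}$.*

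The threshold takes the following forms.

| Alphabet | Rank | Threshold |
|---|---|---|
| Two letters with probabilities $u,1-u$ | $1$ | $\log n\sim\Big(\dfrac{9\tau^2k\log^2(p/k)}{8u(1-u)}\Big)^{1/3}$ |
| Uniform on $\{0,1,\sqrt2\}$ | $2$ | $\log(n/k)\sim\Big(\dfrac{6\sqrt3\,\tau}{\pi}\log(p/k)\Big)^{1/2}$ |
| Any alphabet of higher rank | $r\ge3$ | $\log(n/k^{r/2})\asymp\big(k^{1-r/2}\log p\big)^{2/(r+2)}$ |

### 4.2 When the Gaussian order survives

**Corollary 2.** *Let $1\le k\le p^{1-\delta}$.*

*(a) If $k^{r/2}=o(k\log p)$ and $n=O(k\log p)$, then the conclusion of Theorem 1 holds.*

*(b) If $k^{r/2}\gtrsim k\log p$ and $n/(k\log p)\to\infty$, then the conclusion of Theorem 3(b) holds.*

**Remark 1.** The sample complexity is not monotone in $k$. Over $\{0,1,\sqrt2,\sqrt3\}$, any $n\gg\log^3p$ suffices when $k\asymp\log^2p$. When $k\asymp\log p$, the threshold is $\exp(\Theta((\log p)^{1/5}))$, which exceeds every power of $\log p$.

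## 5 Very Sparse Signals with Random Signs

For random signs we can also treat the sparsities below the range of Theorem 3. Put
$$H_\pm(n)=\frac12\sum_{j=0}^{k-1}\log\Big(1+n\,2^{1-k}\binom{k-1}{j}\Big).$$
In the next statement, task $\tau$ *succeeds* if the corresponding conclusion of Theorem 3 holds for pairs with different supports. It *fails* if the conclusion of Theorem $\tau$ holds.

**Theorem 4.** *Let $\nu$ be uniform on $\{-1,1\}$.*

*(a) For fixed $k$, task $\tau$ succeeds if $n/p^{2\tau}\to\infty$ and fails if $n/p^{2\tau}\to0$.*

*(b) If $k\to\infty$ and $k\le\log^2p$, then task $\tau$ succeeds if $H_\pm(n)\ge(\tau+\varepsilon)L$ and fails if $H_\pm(n)\le(\tau-\varepsilon)L$.*

**Remark 2.** Let $k/\log p\to\kappa<\infty$, and put $I(u)=\log2+u\log u+(1-u)\log(1-u)$. By Stirling's formula, the threshold is $p^{\gamma+o(1)}$, where
$$\int_0^1\big(\gamma-\kappa I(u)\big)_+du=2\tau .$$
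For $\kappa\le4\tau$ this gives $\gamma=2\tau+\kappa(\log2-\frac12)$.

## 6 Conclusion

Once the labels are shuffled, the sample complexity of sparse recovery depends on the arithmetic of the alphabet. In the ranges above, one signal becomes recoverable when the histogram of a binary signal carries $L$ nats. All signals become recoverable when it carries $2L$.

Our upper bounds are noiseless and use exhaustive search. We have not determined the exact threshold when $M\gtrsim k\log p$, nor for general alphabets when $k\le(\log p)^{1/r+o(1)}$.

## Appendix A. Proof of the Statistical Lower Bounds

For a support $S$ of size $k$, let $h(S)$ be the histogram of $X\mathbf 1_S$, and let $P$ be its law. Under (2), Lemma 1 below with $g=\sqrt L$ gives a set $\mathcal T$ of histograms such that
$$P(\mathcal T)\to1,\qquad \log|\mathcal T|\le(1+o(1))H(t)+\sqrt L. \tag{4}$$

### A.1 Proof of Theorem 1

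The observation can be generated from $h(S)$ by choosing a random order and adding noise. Every estimator is therefore a function of $X$, $h(S)$ and independent randomness. Given $X$ and that randomness, it is correct for at most $|\mathcal T|$ of the supports with $h(S)\in\mathcal T$. Its success probability is thus at most
$$P(\mathcal T^c)+|\mathcal T|\Big/\binom pk. \tag{5}$$
This is $o(1)$ by (4) and $\binom pk\ge e^L$. ∎

### A.2 Proof of Theorem 2

**Step I: a weighted count.** Take $2k$ disjoint blocks of $m=\lfloor p/(2k)\rfloor$ columns. Let $\mathcal S_1$ consist of the supports with one column in each of the first $k$ blocks. Define $\mathcal S_2$ in the same way from the other blocks, and put
$$Z=m^{-2k}\sum_{S_1\in\mathcal S_1,\ S_2\in\mathcal S_2}\frac{\mathbf 1\{h(S_1)=h(S_2)\in\mathcal T\}}{P(h(S_1))}.$$
Then $\mathbb EZ=P(\mathcal T)$.

For $|S\cap S'|=\ell$, let $K_\ell(h,h')=\mathbb P(h(S')=h'\mid h(S)=h)$. With independent $\ell_1,\ell_2\sim\mathrm{Bin}(k,1/m)$, we have
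$$\mathbb EZ^2=\mathbb E\,R(\ell_1,\ell_2),\qquad R(\ell_1,\ell_2)=\sum_{h,h'\in\mathcal T}K_{\ell_1}(h,h')K_{\ell_2}(h',h)\le|\mathcal T|.$$

**Step II: a trace bound.** The operator $K_\ell$ is self-adjoint on $L^2(P)$, and
$$\langle f,K_\ell f\rangle=\big\|\mathbb E[f(h(S))\mid X_{S\cap S'}]\big\|_2^2.$$
Hence $0\preceq K_\ell\preceq I$, and $R(\ell_1,\ell_2)\le\operatorname{tr}(K_{\ell_1}K_{\ell_2})\le\operatorname{tr}K_{\min(\ell_1,\ell_2)}$.

The trace of $K_\ell$ is the sum of the squared norms above over an orthonormal basis. It can only grow if we enlarge the function space. We take all functions of $X_S$ that are invariant under permuting the rows and under permuting the entries within each row.

Let $\psi_0=1,\psi_1,\dots,\psi_{q-1}$ be an orthonormal basis of $L^2(\nu)$. The normalized orbit sums of the products $\prod_{i,j}\psi_{\sigma_{ij}}(X_{ij})$ form an orthonormal basis of the larger space. Suppose row $i$ has $d_i$ nonconstant factors. Conditional expectation keeps exactly the products whose nonconstant factors all lie in $S\cap S'$. These form a fraction
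$$\prod_i\binom{\ell}{d_i}\Big/\binom{k}{d_i}\le(\ell/k)^{\sum_id_i}$$
of the orbit. An orbit is a multiset of row orbits, and at most $(d+1)^q$ row orbits have $d$ nonconstant factors. Therefore
$$\operatorname{tr}K_\ell\le\Psi(\ell/k),\qquad \Psi(z)=\prod_{d\ge1}(1-z^d)^{-(d+1)^q}.$$
The function $\Psi$ is finite and continuous on $[0,1)$, and $\Psi(0)=1$.

**Step III: the second moment.** Fix $\eta\in(0,1)$. Use Step II when $\min(\ell_1,\ell_2)\le(1-\eta)k$, and $R\le|\mathcal T|$ otherwise. Since $\mathbb E\ell_1/k=1/m\to0$, bounded convergence gives
$$\mathbb EZ^2\le1+o(1)+|\mathcal T|\;\mathbb P\big(\ell_1>(1-\eta)k\big)^2. \tag{6}$$
The last term is at most $|\mathcal T|4^km^{-2(1-\eta)k}$. For $\eta=\varepsilon/8$ it is $o(1)$, by (4) and $k\log m=(1-o(1))L$. Thus $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. ∎

### A.3 Supporting lemma for Section 3

Let $\mu$ be the law of a sum of $k$ independent letters, $b_0$ a mode of $\mu$, and $\lambda_b=n\mu(b)$. For a large enough constant $C$, put
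$$E_n=\sum_{b\ne b_0}\Big[\tfrac12\log(1+\lambda_b)+C\min(1,\sqrt{\lambda_b})\Big]+C\log(2k).$$

**Lemma 1.** *(a) For every $g>0$, some set $\mathcal T$ satisfies $|\mathcal T|\le e^{E_n+g}$ and $P(\mathcal T)\ge1-e^{-g/2}$.*

*(b) Under (2), $E_n\le(1+o(1))H(t)$.*

*Proof.* (a) Let $\pi_\lambda$ be the Poisson mass function. By (12) and $\mu(b_0)\ge(k+1)^{-q}$,
$$P(h)=\frac{\prod_b\pi_{\lambda_b}(h_b)}{\pi_n(n)}\le e\,(k+1)^{q/2}\prod_{b\ne b_0}\pi_{\lambda_b}(h_b).$$
For $\lambda\le1$ we have $\sum_i\sqrt{\pi_\lambda(i)}\le1+C\sqrt\lambda$. For $\lambda\ge1$ the same sum is at most $C\lambda^{1/4}$, by Cauchy–Schwarz with weights $1+(i-\lambda)^2/\lambda$. The counts $(h_b)_{b\ne b_0}$ determine $h$, so $\sum_h\sqrt{P(h)}\le e^{E_n/2}$. The set $\mathcal T=\{h:P(h)\ge e^{-E_n-g}\}$ then has both properties.

(b) Let $z_b\in\mathbb R^r$ be the lattice coordinate of $b$, centered and multiplied by $(k\Sigma)^{-1/2}$. Tilt $\mu$ by $e^{\langle\theta,z_b\rangle}$, where $|\theta|\le3\sqrt t$. Since $t=o(k)$, the law of each letter changes by $o(1)$, and the logarithm of the normalizing constant is $(1+o(1))|\theta|^2/2$. Lemma 6(a), applied to the tilted law, gives
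$$\mu(b)\le\frac2M\exp\big(-\langle\theta,z_b\rangle+(1+o(1))|\theta|^2/2\big).$$
Taking $\theta=z_b$ or $\theta=3\sqrt t\,z_b/|z_b|$ yields
$$\lambda_b\le\begin{cases}2\exp\big(t-|z_b|^2/2+o(t)\big),&|z_b|\le3\sqrt t,\\ 2\exp\big(-\sqrt t\,|z_b|\big),&|z_b|>3\sqrt t.\end{cases}$$
The points $z_b$ lie in a translated lattice with mesh $O(k^{-1/2})$ and density $(2\pi)^{-r/2}M$. By (3), the first range contributes at most $(1+o(1))H(t)$ to $E_n$. The second contributes $O(M)$. Both $M$ and $\log(2k)$ are $o(H(t))$. ∎

## Appendix B. Analysis of the ML Estimator

### B.1 Notation

Let $x$ be a row of $X$. Write $\mu_\beta$ for the law of $\langle x,\beta\rangle$ and $\rho(\beta)$ for its largest atom. For a pair of vectors, put
$$\mu^{\ne}_{\beta,\beta'}(b)=\mathbb P\big(\langle x,\beta\rangle=b\ne\langle x,\beta'\rangle\big).$$
For a finitely supported measure $\mu$ and real $n>0$, define
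$$F_n(\mu)=\frac12\sum_b\log\big(1+n\mu(b)\big).$$
This functional is increasing, subadditive and translation invariant in $\mu$. For $0<\alpha\le1$ it satisfies $F_n(\alpha\mu)=F_{\alpha n}(\mu)\ge\alpha F_n(\mu)$.

Let $Q_n(\beta,\beta')$ be the largest probability with which the signed measure
$$\Delta=\sum_{i\le n}\big(\delta_{\langle x_i,\beta\rangle}-\delta_{\langle x_i,\beta'\rangle}\big)$$
takes any one value. It bounds the collision probability, is symmetric in $\beta,\beta'$, and is nonincreasing in $n$.

A candidate is *concentrated* if $\rho(\beta)\ge k^{-r-2}$. Deleting coordinates preserves this property. A candidate is *diverse* if at least $\log k$ distinct nonzero values remain whenever at most $d_k=k(\log k)^{-1/r}$ coordinates are deleted.

For fixed supports $S,S'$, the *type* of $(\beta,\beta')$ is the set of $(x,x')\in\mathcal A^S\times\mathcal A^{S'}$ with $\langle x,\beta\rangle=\langle x',\beta'\rangle$. Pairs of distinct vectors with the same type collide for the same matrices $X$.

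### B.2 Proof of Theorem 3

The assumption on $k$ gives $H(k/\log^6k)\gg k\log p$. We may therefore decrease $t$ so that $t\le k/\log^6k$. Write $H=H(t)$ and $n_0=\lceil Me^t\rceil\le n$. Then
$$k\log p=O(H),\qquad \log n_0=o(H),\qquad n\gg k\log p .$$
Since $k^{r+2}\gg k\log p$, Lemma 3 excludes all collisions that involve a candidate which is not concentrated.

Fix supports with $|S'|\le|S|=k$. We split the concentrated pairs on these supports into three classes. In each class we take a union bound over one representative of each type, using $Q_n\le Q_{n_0}$.

- **One of the vectors is diverse.** There are $e^{O(H)}$ types by Lemma 4. Each has collision probability $e^{-\omega(H)}$, by Lemmas 2(b) and 5(c).
- **Neither is diverse, and $S\ne S'$.** There are $e^{o(H)}$ types. Choose $j\in S\setminus S'$. Lemma 2(c), and Lemma 5(a) with $t+\log\nu_0$ in place of $t$, give the bound $e^{-(1-o(1))H}$.
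- **Neither is diverse, and $S=S'$.** There are $e^{o(H)}$ types. Lemmas 2(a) and 5(b) give the bound $e^{-(1/2-o(1))H}$.

There are at most $(ep/k)^k=e^{(1+o(1))L}$ choices of $S'$. For fixed $S$, the total probability is thus at most
$$e^{(1+o(1))L-(1-o(1))H}+e^{-(1/2-o(1))H}.$$
This proves (a). Multiplying by $\binom pk\le e^{(1+o(1))L}$ proves (b). ∎

### B.3 Proofs of the corollaries

Corollary 1 follows from Theorems 1–3, because $H(t_\tau)=\tau L$, $t_\tau\to\infty$ and $t_\tau=o(k)$.

For Corollary 2 we may argue along subsequences. In (a), let $n\le Ak\log p$ with $A$ fixed. If $k\le(\log p)^{1/(2r)}$, a sum of $k$ letters takes $O(k^r)$ values. There are then only $(n+1)^{O(k^r)}=p^{o(1)}$ histograms, and (5) applies. Otherwise take $t=\log(Ak\log p/M)$. Then $t\to\infty$, $t=O(\log k)$ and $H(t)=o(Me^t)=o(L)$, so Theorem 1 applies.

In (b), we have $r\ge3$ and $k\gtrsim(\log p)^{2/(r-2)}$. Let $W$ be as in Lemma 3. If $M\ge2W$, every $k$-sparse vector has $\rho(\beta)\le1/W$ by Lemma 6(a), and Lemma 3 applies. Otherwise $M\asymp k\log p$. Then Theorem 3(b) applies with $t=\log(n/M)\to\infty$, after decreasing $\delta$ if necessary. ∎

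### B.4 Supporting lemmas for Section 4

**Lemma 2.** *Let $\beta\ne\beta'$. Then:*

*(a) $Q_n(\beta,\beta')\le e\sqrt n\,\exp\big(-\tfrac12F_n(\mu^{\ne}_{\beta,\beta'})\big)$.*

*(b) $Q_n(\beta,\beta')\le e\sqrt n\,\exp\big(-cF_n(\mu_\beta)\big)$.*

*(c) If $\beta_j\ne0=\beta_j'$, then $Q_n(\beta,\beta')\le2\exp\big(-F_{\nu_0n}(\mu_{\beta_{-j}})\big)$.*

*Proof.* (a) By (12), we may use a Poisson$(n)$ number of rows at the cost of a factor $e\sqrt n$. Split $\mu^{\ne}=\mu^<+\mu^>$ according to whether $\langle x,\beta\rangle$ is smaller or larger than $\langle x,\beta'\rangle$. One part has $F_n$ at least $\frac12F_n(\mu^{\ne})$. The two cases are symmetric, so suppose it is $\mu^<$.

Condition on the rows with $\langle x,\beta\rangle\ge\langle x,\beta'\rangle$. Reveal the other rows in groups, in increasing order of $b=\langle x,\beta\rangle$. The groups are independent, and group $b$ has Poisson$(n\mu^<(b))$ size. Each of its rows adds $1$ to $\Delta$ at $b$ and subtracts $1$ at a larger point. Prescribing $\Delta(\{b\})$ therefore forces the size of group $b$, given what was revealed before it. By (12), the probability of any prescribed $\Delta$ is at most $e^{-F_n(\mu^<)}$.

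(b) Choose $j$ with $\beta_j\ne\beta'_j$. The measure $\mu_\beta$ is dominated by a sum of $q$ translates of $\mu_{\beta_{-j}}$. For each $x_{-j}$, at least one of the choices $x_j=a_0,a_1$ gives $\langle x,\beta\rangle\ne\langle x,\beta'\rangle$. So $\nu_0\mu_{\beta_{-j}}$ is dominated by a sum of two translates of $\mu^{\ne}$. Hence $F_n(\mu_\beta)\le(2q/\nu_0)F_n(\mu^{\ne})$, and (a) applies.

(c) Let $N\sim\mathrm{Poisson}(n)$. Monotonicity and $\mathbb P(N\le n)\ge\frac12$ give $Q_n\le2\mathbb EQ_N$. Generate column $j$ by marking each row with probability $2\nu_0$ and, in the marked rows, choosing between $a_0$ and $a_1$ with a fair coin. Condition on everything except these coins. This fixes $X\beta'$.

Let $N_b$ count the marked rows with $\langle x_{-j},\beta_{-j}\rangle=b$. Let $A_b\sim\mathrm{Bin}(N_b,\frac12)$ count those in which $\beta_jx_j$ takes the smaller of its two values. The histogram of $X\beta$ determines the $A_b$ successively, in increasing order of $b$. So each value of $\Delta$ has conditional probability at most $\prod_b(1+N_b)^{-1/2}$. The $N_b$ are independent Poisson variables with means $2\nu_0n\mu_{\beta_{-j}}(b)$, and (13) finishes the proof. ∎

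**Lemma 3.** *Let $W=C_0k\log p$ with $C_0$ a large constant, and let $n\ge W$. With probability $1-o(1)$, no candidate $\beta$ with $\rho(\beta)\le1/W$ collides with another candidate.*

*Proof.* For such a $\beta$, concavity gives $F_n(\mu_\beta)\ge\frac W2\log(1+n/W)$.

Fix the two supports. A collision consists of $n$ equations $\langle x_i,\beta\rangle=\langle x_{\pi(i)},\beta'\rangle$ in at most $2k$ unknowns. Some $2k$ of them imply the rest. There are at most $n^{4k}$ lists of $2k$ index pairs.

For each list, condition on the at most $4k$ rows it involves. If possible, select one solution of its equations that has the given supports, $\beta\ne\beta'$ and $\rho(\beta)\le1/W$. If a collision of the stated kind exists, then the pair selected for some list collides too. For a given list this has conditional probability at most
$$Q_{n-4k}(\beta,\beta')\le e\sqrt n\,\exp\big(-cW\log(1+n/W)\big),$$
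by Lemma 2(b).

For large $p$ we have $\log n\le3\log p+\log(1+n/W)$. The number of supports and lists, multiplied by $e\sqrt n$, is therefore at most $\exp(Ck\log p\cdot\log(1+n/W))$. Here $C$ does not depend on $C_0$, so a large $C_0$ suffices. ∎

**Lemma 4.** *Fix two supports of size at most $k$. There are at most $e^{Ck^2}$ types. As $k\to\infty$, the pairs of concentrated vectors have $e^{O(k\log k)}$ types. Those in which, in addition, neither vector is diverse have $e^{o(k\log k)}$ types.*

*Proof.* Consider a list of $N$ homogeneous linear equations in $D$ unknowns. The sublist satisfied by a vector is determined by a basis of its span, so there are at most $(N+1)^D$ such sublists. Taking $N\le q^{2k}$ and $D\le2k$ proves the first claim.

Let $\beta$ be concentrated. By Lemma 7, a maximal set of its entries with distinct subset sums has size at most $D=\lceil C\log k\rceil$. By maximality, every entry is a $\{0,\pm1\}$-combination of that set. Thus $\beta=Gz$ with $z\in\mathbb R^D$ and $G\in\{0,\pm1\}^{S\times D}$. We give equal entries of $\beta$ equal rows of $G$. Write $\beta'=G'z'$ in the same way.

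Given $G$ and $G'$, the equations that define the type have $2D$ unknowns. Each coefficient is an integer combination of the letters with multipliers in $[-k,k]$. There are at most $(2k+1)^{2qD}$ such equations, and hence $e^{O(\log^3k)}$ types.

There are at most $3^{kD}=e^{O(k\log k)}$ matrices $G$. If $\beta$ is not diverse, then apart from at most $d_k$ exceptional rows, $G$ has fewer than $\log k$ distinct rows. The number of such matrices is at most
$$(1+\log k)^k\,3^{D(d_k+\log k)}=e^{o(k\log k)}.\qquad∎$$

**Lemma 5.** *Let $t\to\infty$, $t\le k/\log^6k$ and $n\ge Me^t$. The following hold uniformly over concentrated candidates $\beta$.*

*(a) If $\|\beta\|_0=(1-o(1))k$, then $F_n(\mu_\beta)\ge(1-o(1))H(t)$.*

*(b) If $\|\beta\|_0=k$ and $\beta'\ne\beta$ has the same support, then $F_n(\mu^{\ne}_{\beta,\beta'})\ge(1-o(1))H(t)$.*

*(c) If $\beta$ is diverse, then $F_n(\mu_\beta)/H(t)\to\infty$.*

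*Proof.* **Step I: removing dominant coordinates.** For $\beta_j\ne0$, the numbers $\beta_je_1,\dots,\beta_je_r$ are linearly independent over $\mathbb Q$. A generic $\mathbb Q$-linear map $\Phi$ from the span of all these numbers to $\mathbb R^r$ therefore makes every matrix
$$B_j=\big(\Phi(\beta_je_1),\dots,\Phi(\beta_je_r)\big)$$
invertible. Put
$$v_j(a)=B_j\big(\xi(a)-\mathbb E\xi\big),\qquad V_j=B_j\Sigma B_j^\top,\qquad V_J=\sum_{j\in J}V_j.$$
Call $v_j(a)-v_j(a')=\Phi(\beta_j(a-a'))$ an *increment* of $j$. We have
$$V_j=\frac12\sum_{a,a'}\nu(a)\nu(a')\big(v_j(a)-v_j(a')\big)\big(v_j(a)-v_j(a')\big)^\top. \tag{7}$$

Let $\lambda=\log^4k/k$. Start from $J=\operatorname{supp}(\beta)$. As long as some $j\in J$ has $\operatorname{tr}(V_J^{-1}V_j)>\lambda$, delete one such $j$. Each deletion multiplies $\det V_J$ by at most $e^{-\lambda}$.

Group the deletions into rounds of length $\lceil4r\log k/\lambda\rceil$. Suppose a complete round takes $J$ to a nonempty set $J'$. Then $\det(V_{J'}^{-1}V_J)\ge k^{4r}$, so $\operatorname{tr}(V_{J'}^{-1}V_J)\ge rk^4$. Hence some $j\in J\setminus J'$ has $\operatorname{tr}(V_{J'}^{-1}V_j)\ge k^2$.

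Measure lengths by $|V_{J'}^{-1/2}\,\cdot\,|$. By (7), this $j$ has an increment of length at least $k$. On the other hand, $\sum_{i\in J'}\operatorname{tr}(V_{J'}^{-1}V_i)=r$. By (7) and Cauchy–Schwarz, any signed sum of increments of distinct $i\in J'$ has length at most $\sqrt{rk}/\nu_0<k$.

Select one long increment in each such round. None is a signed sum of later ones, so they have distinct subset sums. Since $\beta$ is concentrated, Lemma 7 allows only $O(\log k)$ rounds. The procedure therefore deletes $O(k/\log^2k)=o(d_k)$ coordinates. In all three cases $\|\beta\|_0\ge d_k$, so the final $J$ is nonempty.

Change coordinates in $\mathbb R^r$ so that $V_J=I$. Then $|v_j(a)|\le C\sqrt\lambda$ for all $j\in J$.

**Step II: a mixture of tilts.** Fix $\eta\in(0,1)$ and let $u\in[\eta t,t]$. The estimates below are uniform in $u$. Put
$$Y=\sum_{j\in J}\beta_jx_j,\qquad Z=\sum_{j\in J}v_j(x_j).$$
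By linearity of $\Phi$, the vector $Z$ is a function of $Y$. On the ball $\Theta=\{\theta:|\theta|^2\le2(1-\eta)u\}$, define
$$\frac{d\mathbb P_\theta}{d\mathbb P}=e^{\langle\theta,Z\rangle-\Lambda(\theta)},\qquad\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,Z\rangle}.$$
The letters remain independent under $\mathbb P_\theta$. Since $|\langle\theta,v_j(a)\rangle|\le C/\log k$, each letter probability changes by a factor $1+o(1)$. By (7), the Hessian of $\Lambda$ is $I+o(1)$ throughout $\Theta$.

Let $\rho_*=\max_{\theta\in\Theta,\,b}\mathbb P_\theta(Y=b)$. For a possible value $b$ of $Y$, the function $\theta\mapsto\log\mathbb P_\theta(Y=b)$ has Hessian $-\nabla^2\Lambda$. If $\theta_b$ maximizes it on the convex set $\Theta$, then
$$\mathbb P_\theta(Y=b)\le\rho_*\exp\big(-(1-o(1))|\theta-\theta_b|^2/2\big).$$
Now average $\mathbb P_\theta$ over a uniform $\theta\in\Theta$. Under this mixture, every atom of $Y$ is at most
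$$\frac1{W_u}:=(1+o(1))\frac{\rho_*(2\pi)^{r/2}}{\operatorname{vol}\Theta}=(1+o(1))\frac{\rho_*\,\Gamma(1+r/2)}{((1-\eta)u)^{r/2}}. \tag{8}$$
The same bound holds for $\langle x,\beta\rangle$, because the other coordinates are independent of $Y$ under the mixture.

**Step III: returning to the original law.** Under $\mathbb P_\theta$, the variable $\langle\theta,Z\rangle-\Lambda(\theta)$ has mean at most $(1-\eta+o(1))u$ and variance $O(u)$. The event $\mathcal G_\theta$ that it is at most $(1-\eta/2)u$ thus has $\mathbb P_\theta$-probability $1-o(1)$. Moreover,
$$\mathbb P(\,\cdot\,)\ge e^{-(1-\eta/2)u}\,\mathbb P_\theta(\,\cdot\cap\mathcal G_\theta).$$
Averaging over $\theta$ gives $\mu_\beta\ge e^{-(1-\eta/2)u}\mu'$, where $\mu'$ has mass $1-o(1)$ and atoms at most $1/W_u$. Consequently,
$$N(u):=\sum_b\frac{Me^u\mu_\beta(b)}{1+Me^u\mu_\beta(b)}\ge\frac{1-o(1)}{W_u^{-1}+M^{-1}e^{-\eta u/2}}. \tag{9}$$
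The derivative of $F_{Me^u}(\mu_\beta)$ in $u$ is $N(u)/2$, so
$$F_n(\mu_\beta)\ge\frac12\int_{\eta t}^tN(u)\,du. \tag{10}$$

**Step IV: the three claims.** In (a), $|J|=(1-o(1))k$, and Lemma 6(a) gives $\rho_*\le(1+o(1))/M$. By (8)–(10),
$$F_n(\mu_\beta)\ge(1-o(1))(1-\eta)^{r/2}\big(1-\eta^{1+r/2}\big)H(t).$$
Let $\eta\downarrow0$.

In (c), apply Lemma 6(b) on $J$ with $d=d_k/2$ and $s=\log k$. It gives $\rho_*\le C/(M\sqrt{\log k})$. Then $N(u)/(Mu^{r/2})\to\infty$ by (8) and (9), and (10) proves the claim.

In (b), put $\gamma=\beta-\beta'$. If $\|\gamma\|_0\ge\sqrt t$, then $\mathbb P_\theta(\langle x,\gamma\rangle=0)=o(1)$ by Lemma 6(a). We may therefore add the condition $\langle x,\gamma\rangle\ne0$ to $\mathcal G_\theta$, and the proof of (a) applies to $\mu^{\ne}_{\beta,\beta'}$.

If $\|\gamma\|_0<\sqrt t$, fix letters on $\operatorname{supp}(\gamma)$ for which $\langle x,\gamma\rangle\ne0$. Let $\tilde\beta$ be $\beta$ without these coordinates. Then $\mu^{\ne}_{\beta,\beta'}$ dominates $e^{-C\sqrt t}$ times a translate of $\mu_{\tilde\beta}$. Apply (a) to $\tilde\beta$, with $t-C\sqrt t$ in place of $t$. ∎

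## Appendix C. Proof of Theorem 4

**Lower bounds.** Write $b_{k,j}=2^{-k}\binom kj$. We have $b_{k,j}\le b_{k-1,j}$ for $j<\lfloor k/2\rfloor$, and $b_{k,j}\le b_{k-1,j-1}$ for $j>\lfloor k/2\rfloor$. Hence $E_n\le H_\pm(n)+O(k)$.

In case (b), use Lemma 1(a) with $g=\sqrt L$ in (5) and (6). In case (a), $H_\pm(n)=\frac k2\log n+O(1)$. Letting $g\to\infty$ slowly gives $|\mathcal T|=o(p^{\tau k})$. For $\tau=1$, use (5). For $\tau=2$, use (6) with $\eta<1/k$, where the last term equals $|\mathcal T|m^{-2k}=o(1)$.

**Upper bounds.** Erdős (1945) proved that a union of $i$ antichains in $\{-1,1\}^{k-1}$ has size at most the sum of the $i$ largest binomial coefficients. After changing signs, each level set of a linear form with nonzero coefficients is an antichain. So for $k$-sparse $\beta$ with $\beta_j\ne0$, the atoms of $\mu_{\beta_{-j}}$ are majorized by $(b_{k-1,i})_i$. Karamata's inequality and Lemma 2(c) give
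$$Q_n(\beta,\beta')\le2e^{-H_\pm(n/2)}\le2^{1+k/2}e^{-H_\pm(n)} \tag{11}$$
for every candidate $\beta'$ with a different support.

Task $\tau$ involves at most $(ep/k)^{\tau k}$ pairs of supports. For fixed $k$, each pair has $O(1)$ types, so the failure probability is $O(p^{\tau k}n^{-k/2})$. This proves (a).

For (b), if $k\le(\log p)^{3/4}$, each pair of supports has $e^{O(k^2)}=e^{o(L)}$ types. Otherwise $k^3\gg k\log p$. Also $n\ge p$, because $L\le H_\pm(n)\le\frac k2\log(1+n)$. Lemma 3 then leaves only concentrated pairs, which have $e^{O(k\log k)}=e^{o(L)}$ types. In both cases, (11) and a union bound complete the proof. ∎

## Appendix D. Useful Facts About Anticoncentration

We use the standard Poisson estimates
$$\max_i\pi_\lambda(i)\le(1+\lambda)^{-1/2},\qquad\pi_n(n)\ge\frac1{e\sqrt n}. \tag{12}$$
The largest atom of $\mathrm{Bin}(N,\frac12)$ is at most $(1+N)^{-1/2}$. For $N\sim\mathrm{Poisson}(2\lambda)$, Jensen's inequality gives
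$$\mathbb E(1+N)^{-1/2}\le\Big(\frac{1-e^{-2\lambda}}{2\lambda}\Big)^{1/2}\le(1+\lambda)^{-1/2}. \tag{13}$$

**Lemma 6.** *Let $x_1,\dots,x_m$ be independent letters whose laws are uniformly within $o(1)$ of $\nu$, where $m\to\infty$. Let $\rho$ be the largest atom of $\sum_j\beta_jx_j$, where all $\beta_j\ne0$.*

*(a) $\rho\le(1+o(1))\det(2\pi m\Sigma)^{-1/2}$.*

*(b) Suppose that at least $s\ge1$ distinct values remain whenever at most $d\ge1$ of the $\beta_j$ are deleted. Then $\rho\le C\big(s^{-1}d^{-r/2}+e^{-cd}\big)$.*

*Proof.* Let $\omega$ be a Haar-random homomorphism from the group generated by the $\beta_je_l$ to $\mathbb R/2\pi\mathbb Z$. We represent its values in $(-\pi,\pi]$. By rational independence, each vector $\omega_j=(\omega(\beta_je_l))_{l\le r}$ is uniform on $(-\pi,\pi]^r$.

Let $\phi_j$ be the characteristic function of $\xi(x_j)$. Fourier inversion gives
$$\rho\le\mathbb E\prod_j|\phi_j(\omega_j)|.$$
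The differences of the $\xi(a)$ generate $\mathbb Z^r$, so $|\phi_j(z)|\le e^{-c|z|^2}$ on $(-\pi,\pi]^r$. Near zero,
$$\log|\phi_j(z)|=-\tfrac12z^\top(\Sigma+o(1))z+O(|z|^3).$$
Hölder's inequality gives $\rho\le\max_j\mathbb E|\phi_j(\omega_j)|^m$, and Laplace's method proves (a).

For (b), take an integer $1\le u\le d$ and let $T_u=\{\sum_j|\omega_j|^2\le u\}$. All but at most $d$ indices satisfy $\mathbb E[|\omega_j|^2\mid T_u]\le u/d$. Let $U$ consist of $0$ and the numbers $\beta_je_l$ for these indices. Then $|U|\ge s$, and $U$ spans at least $r$ dimensions over $\mathbb Q$.

Put $\ell=\lfloor\sqrt{d/u}\rfloor$, and let $\ell U$ be the $\ell$-fold sumset. For $z\in\ell U$, the triangle inequality gives $\mathbb E[|\omega(z)|^2\mid T_u]\le1$. Hence $\mathbb E[\cos\omega(z)\mid T_u]\ge\frac12$. Parseval's identity for $\mathbf 1_{T_u}$ yields
$$\mathbb P(T_u)\ge\tfrac14|\ell U|\,\mathbb P(T_u)^2.$$

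We claim that $|\ell U|\ge cs\ell^r$. For $\ell\le r$ this follows from $U\subseteq\ell U$. For $\ell>r$, use a $\mathbb Q$-linear map to send $U$ injectively onto a full-dimensional subset of $\mathbb R^r$. Triangulate its convex hull with all its points as vertices. This gives at least $|U|/(r+1)$ simplices with disjoint interiors. The $\ell$-fold dilate of each simplex contains $\binom{\ell-1}{r}$ sums of $\ell$ vertices in its interior, which proves the claim.

Thus $\mathbb P(T_u)\le Cs^{-1}(u/d)^{r/2}$. Part (b) follows from
$$\rho\le\sum_{1\le u\le d}e^{-c(u-1)}\,\mathbb P(T_u)+e^{-c(d-1)}.\qquad∎$$

**Lemma 7.** *Let $j_1,\dots,j_D$ be distinct coordinates, and let $a^{(i)},b^{(i)}$ be letters. If the numbers $\beta_{j_i}(a^{(i)}-b^{(i)})$ have distinct subset sums, then $\rho(\beta)\le(1-\nu_0)^D$.*

*Proof.* Generate each $x_{j_i}$ so that, with probability $2\nu_0$, it is a fair choice between $a^{(i)}$ and $b^{(i)}$. Condition on everything except these fair choices. If there are $B$ of them, the $2^B$ resulting sums are distinct. Hence $\rho(\beta)\le\mathbb E2^{-B}=(1-\nu_0)^D$. ∎
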